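\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}

\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\pp{\mathbb P}
\def\ba{\mathbf a}
\def\cX{\mathcal X}
\def\cA{\mathcal A}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Explicit sampling patterns and nearly optimal confidence sets for the matrix completion problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bounded $m_1\times m_2$ matrix of rank $k$ can be estimated from about $kd$ random entries, where $d=m_1+m_2$, whereas the known guarantees for explicit sets of entries require $k^2d$. We construct, in deterministic polynomial time, a set of $k^{1+o(1)}d$ entries that works for all such matrices. On this set the nuclear norm estimator is the center of a computable honest confidence set whose diameter is nearly optimal. The construction uses randomness extractors that are secure against quantum side information.
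\end{abstract}

\section{Introduction}

Matrix completion is the problem of reconstructing an $m_1\times m_2$ matrix $M_0$ from $n\ll m_1m_2$ of its entries. Often these entries can be chosen beforehand: one decides which distances in a sensor network to measure, or which questions to put to which respondent. One would like to make this choice once, and to be sure that it is adequate whatever the matrix turns out to be.

Put $d=m_1+m_2$. A matrix of rank $k$ has about $kd$ degrees of freedom, and randomly placed entries are almost as informative as this count allows. Without noise, an incoherent matrix is recovered exactly from $kd$ random entries, up to logarithmic factors \cite{CT}. If the entries are only assumed to be bounded, and are observed with noise, the optimal mean squared error is of order $kd/n$ \cite{KLT,NW,Klopp14,Klopp15}.

An estimate should come with an error bound. Confidence sets for matrix completion were studied in \cite{CKLN}, and Carpentier, Klopp and L\"offler \cite{CKL} gave a direct construction of an honest and adaptive Frobenius ball for Bernoulli sampling with known noise variance. The coverage of their ball is an average over the sampling pattern. Its proof rests on \emph{restricted strong convexity}: a bounded matrix of low rank cannot be small on the observed entries unless it is small overall (see \cite{NW} and \cite[Lemma 1]{CKL}). A random pattern has this property with high probability. However, no efficient way of verifying it is known \cite[Section 3]{FNPPW}, and to our knowledge no explicit pattern of nearly optimal size was known to have it.

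The existing guarantees for explicit patterns use the spectral gap of the pattern, viewed as a bipartite graph. Consider a square matrix with entries bounded by one, observed without noise on the edges of a Ramanujan graph. Heiman, Schechtman and Shraibman \cite{HSS} obtain a mean squared error of order $k\sqrt{d/n}$, and the bound of Foucart, Needell, Pathak, Plan and Wootters \cite{FNPPW} gives $k^2d/n$. Bhojanapalli and Jain \cite{BJ} prove exact recovery from about $k^2d$ entries under a strengthened incoherence condition. Rectangular matrices are treated in \cite{BDH}. All these results need $n\gtrsim k^2d$, so they say nothing once $k$ is much larger than $\sqrt d$. The loss is not in the analysis, since some Ramanujan graphs of degree $k^2/8$ do fail (Proposition \ref{prop_lower}). Other work on fixed patterns concerns generic matrices \cite{PBN} or asymptotics at fixed rank \cite{Chatterjee}.

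In this paper we remove the quadratic dependence on the rank. For every $n$ we construct a pattern of at most $n$ entries that satisfies the restricted strong convexity inequality of a random pattern, up to a factor $(n/d)^{o(1)}$. One pattern serves all ranks. It gives an estimator and an honest confidence set, both computable in polynomial time, at the rate $(kd/n)(n/d)^{o(1)}$. No incoherence, no condition on the singular values and no exact knowledge of the variance is needed. In the square case the pattern also determines \emph{every} matrix of low rank, bounded or not, outside a nearly minimal number of rows and columns.

Our starting point is the idea of Wigderson and Zuckerman \cite{WZ} that extractors give graphs which expand better than eigenvalues can certify. Their argument concerns sets of vertices. Here sets are replaced by singular subspaces, and the matching tool is an extractor secure against quantum side information \cite{DPVR}; see \cite{BFS} for a view of such extractors through matrix norms. We use it to group rows and columns into blocks, with one block size for each scale of singular values. The blocks are then joined by an expander whose degree is inversely proportional to their size. Unions over scales also appear in \cite{WZ} and in the explicit Euclidean sections of \cite{GLR}.

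\subsection{Notation, assumptions and some known results}

We write $m=\min(m_1,m_2)$ and $[l]=\{1,\dots,l\}$. For a matrix $A$, the symbols $\|A\|_2$, $\|A\|$, $\|A\|_*$ and $\|A\|_\infty$ stand for the Frobenius norm, the operator norm, the nuclear norm and the largest modulus of an entry. We put $\langle A,A'\rangle=\tr(A^TA')$, and $A_S$ is the submatrix formed by the rows in $S$. For $A\in\bR^{m_1\times m_2}$ let
\[
\rho(A)^2=\max\Big\{\max_i\frac1{m_2}\sum_jA_{ij}^2,\ \max_j\frac1{m_1}\sum_iA_{ij}^2\Big\},
\qquad\text{so that}\qquad
\frac{\|A\|_2}{\sqrt{m_1m_2}}\le\rho(A)\le\|A\|_\infty .
\]
The letter $C$ denotes a numerical constant that may change from line to line. For $k\in[m]$ and $\ba>0$ the parameter space is
\[
\cA(k,\ba)=\{M\in\bR^{m_1\times m_2}:\ \rank(M)\le k,\ \|M\|_\infty\le\ba\}.
\]

A \emph{pattern} is a non-random matrix $B\in\{0,1\}^{m_1\times m_2}$. We set $\cX(A)=(B_{ij}A_{ij})_{ij}$ and observe
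\[
Y=\cX(M_0+E),\qquad E=(\varepsilon_{ij}).
\]
In particular, no entry is measured twice.

\begin{assumption}\label{noise}
The $\varepsilon_{ij}$ are independent, with $\bE\varepsilon_{ij}=0$, $\bE\varepsilon_{ij}^2\le\sigma^2$ and $|\varepsilon_{ij}|\le U$.
\end{assumption}

\noindent Here $0\le\sigma\le U$ are only upper bounds, and one may always take $\sigma=U$.

\begin{definition}
A set $C_n=C_n(Y)$ is honest at level $\alpha$ for the model $\cA(k,\ba)$ and the pattern $B$ if $\pp_{M_0}(M_0\in C_n)\ge1-\alpha$ for all $M_0\in\cA(k,\ba)$ and all noise distributions satisfying Assumption \ref{noise}. The probability is not averaged over the pattern.
\end{definition}

We rely on three known results. The first is the bound of Bandeira and van Handel \cite[Corollary 3.12 and Remark 3.13]{BvH}, applied to the symmetric dilation of $\cX(E)$. If each row and each column of $B$ contains at most $n/m$ ones, then with probability at least $1-\alpha$
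\begin{equation}\label{noise_bound}
\|\cX(E)\|\le C^*\Big(\sigma\sqrt{n/m}+U\sqrt{\log(d/\alpha)}\Big),
\end{equation}
where $C^*$ is a numerical constant.

The second is the construction of bipartite Ramanujan multigraphs of all sizes and degrees, which we write as unions of perfect matchings. The statement is trivial for $g\le4$.

\begin{known}[\cite{MSS4,Cohen}]\label{ramanujan}
Given integers $W,g\ge1$, one can compute permutations $\gamma_1,\dots,\gamma_g$ of $[W]$, deterministically and in time polynomial in $W$ and $g$, such that the matrix $P_{ww'}=g^{-1}\#\{z:\gamma_z(w)=w'\}$ satisfies
\[
\|P-W^{-1}\mathbf 1\mathbf 1^T\|\le2/\sqrt g .
\]
\end{known}

The third is the theorem of De, Portmann, Vidick and Renner on Trevisan's extractor \cite{Trevisan}.

\begin{known}[{\cite[Section 5.1]{DPVR}}]\label{extractor}
There is an integer $C_0$ such that, for all integers $\ell\ge2$ and $b\in[\ell]$, there are maps
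\[
f_y:\{0,1\}^\ell\to\{0,1\}^b,\qquad y\in\{0,1\}^t,\qquad t\le C_0(\log_2\ell)^3,
\]
with $f_y(x)$ computable in time polynomial in $\ell$, that have the following property. Let $r\ge1$ and let $Q_x$, $x\in\{0,1\}^\ell$, be positive semidefinite $r\times r$ matrices with sum $Q$. If $\|Q_x\|\le2^{-b}\ell^{-C_0}\tr(Q)/r$ for all $x$, then
\[
\bE_y\sum_{z\in\{0,1\}^b}\Big\|\sum_{x:f_y(x)=z}Q_x-2^{-b}Q\Big\|_*\le\ell^{-2}\tr(Q),
\]
where $\bE_y$ is the average over $y$.
\end{known}

\noindent In the language of \cite{DPVR}, $f$ is a quantum-proof strong extractor with error $\ell^{-2}/2$, seed length $O(\log^3\ell)$ and entropy loss $O(\log\ell)$. It is applied to the block diagonal state with blocks $Q_x/\tr(Q)$. The hypothesis implies that this state has conditional min-entropy at least $b+C_0\log_2\ell$. We use nothing else from quantum information theory.

\section{A non-asymptotic confidence set for an explicit pattern}

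Our main result is the following inequality. Throughout,
\[
\Lambda=\exp\Big(C_1\big(\log\log(16+n/d)\big)^3\Big),
\]
where $C_1$ is a sufficiently large numerical constant. Thus $\Lambda$ depends only on $n/d$ and grows more slowly than any power of it.

\begin{theorem}\label{thm_rsc}
Given $m_1,m_2$ and $1\le n\le m_1m_2$, one can compute, deterministically and in time polynomial in $d$, a pattern $B$ with at most $n/m_1$ ones in each row and at most $n/m_2$ ones in each column such that, for every $A\in\bR^{m_1\times m_2}$,
\begin{equation}\label{rsc}
\frac{\|A\|_2^2}{m_1m_2}\le\Lambda\left(\frac{\|\cX(A)\|_2^2}{n}+\sqrt{\frac dn}\;\frac{\rho(A)\,\|A\|_*}{\sqrt{m_1m_2}}\right).
\end{equation}
\end{theorem}

We now build the confidence set on this pattern. Given $\alpha\in(0,1)$, let
\[
\nu=\ba+\sigma+U\sqrt{m\log(d/\alpha)/n},\qquad \lambda=2C^*\nu\sqrt{n/m}.
\]
As in \cite{NW,Klopp14}, consider the convex program
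\begin{equation}\label{program}
\min_{\|A\|_\infty\le\ba}\ \tfrac12\|Y-\cX(A)\|_2^2+\lambda\|A\|_* .
\end{equation}
Let $\widehat M$ be any feasible point whose value is within $\lambda\nu$ of the minimum. It can be found in polynomial time and does not depend on the rank. We define
\begin{equation}\label{ball}
C_n=\Big\{M:\ \frac{\|M-\widehat M\|_2^2}{m_1m_2}\le\delta_k\Big\},\qquad
\delta_k=2(8C^*+10)^2\Lambda^2\,\frac{\nu^2kd}{n}.
\end{equation}

\begin{theorem}\label{thm_conf}
Let $B$ be the pattern of Theorem \ref{thm_rsc} and let Assumption \ref{noise} hold. There is an event of probability at least $1-\alpha$, depending on the noise only, on which
\[
\frac{\|\widehat M-M_0\|_2^2}{m_1m_2}\le\delta_k\qquad\text{for all }k\in[m]\text{ and all }M_0\in\cA(k,\ba).
\]
In particular, the set \eqref{ball} is honest at level $\alpha$ for $\cA(k,\ba)$ and $B$. Without noise the bound always holds.
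\end{theorem}

If there is no noise, or if $n\ge m\log(d/\alpha)$, then $\nu\le\ba+2U$. A mean squared error of $\eta(\ba+U)^2$ is then guaranteed by
\[
n=(k/\eta)^{1+o(1)}\,d
\]
prescribed entries, whenever this number is at most $m_1m_2$. The term $o(1)$ tends to zero as $k/\eta\to\infty$, uniformly in the dimensions. The spectral bound requires $k^2d/\eta$ entries.

Since \eqref{rsc} involves $\rho(A)$ instead of $\|A\|_\infty$, it also has a consequence for unbounded matrices.

\begin{corollary}\label{cor_exact}
Let $m_1=m_2=m$. Any two real matrices of rank at most $k$ that agree on the pattern of Theorem \ref{thm_rsc} are equal outside a set of at most $2\Lambda^2(kd/n)\,m$ rows and columns.
\end{corollary}

The next proposition shows that no pattern does much better, and that an optimal spectral gap is not enough.

\begin{proposition}\label{prop_lower}
\begin{itemize}
\item[(i)] For every $k\in[m]$ and every pattern with at most $n\le m_1m_2/2$ ones, there is an $M\in\cA(k,\ba)$ with
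\[
\cX(M)=0\qquad\text{and}\qquad\frac{\|M\|_2^2}{m_1m_2}\ge\frac{\ba^2}{16}\min\Big(\frac{kd}n,1\Big).
\]
\item[(ii)] Let $k\ge8$ be a power of two. For infinitely many $m$ there are an $m\times m$ pattern that is a bipartite Ramanujan graph of degree $k^2/8$, and an $M\in\cA(k,\ba)$ with $\cX(M)=0$ and $\|M\|_2^2\ge\ba^2m^2/3$.
\end{itemize}
\end{proposition}

In (i), the matrices $0$ and $M$ produce the same data. Hence, when $M_0=0$, any honest set contains both with probability at least $1-2\alpha$. For $\nu\lesssim\ba$ and $kd\le n\le m_1m_2/2$, the squared diameter of \eqref{ball} is therefore within a factor $C\Lambda^2$ of the best possible for any fixed pattern and any procedure. Counting the non-zero entries of $M$ shows that Corollary \ref{cor_exact} is sharp up to the same factor. It also follows that on a fixed pattern the diameter cannot adapt to the true rank, although the error of $\widehat M$ does. The adaptation obtained in \cite{CKL} requires a random design.

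We do not know whether $\Lambda$ can be replaced by a power of $\log(n/d)$. The constants in our construction are large, and we have not tried to make it practical. For fixed $k$ and $n/d\to\infty$ the spectral bound remains the better one.

\begin{proof}[Proof of Theorem \ref{thm_rsc}]
For an integer $J\ge1$, let $K$ be the least power of two with $K\ge2(6J)^{C_0+2}$, and set
\begin{equation}\label{parameters}
D=2^{2C_0\lceil\log_2(6J)\rceil^3},\qquad H(J)=JKD^2 .
\end{equation}
Fix a numerical constant $J_0\ge256$ such that
\begin{equation}\label{J0}
4KJ^4\le4^J\qquad\text{for all }J\ge J_0 .
\end{equation}
By symmetry we assume that $m_1\ge m_2$. In Steps 1--3 we also assume that $m_1$ and $m_2$ are powers of two, that $J\ge J_0$ and that $H(J)4^J\le m_2$. In particular $m_2\ge2K4^J$.

\medskip\noindent\emph{Step 1: the pattern.} For each scale $s\in[J]$ put
\[
q=K4^s,\qquad g=4^{J-s},\qquad W_1=2m_1/q,\qquad W_2=2m_2/q .
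\]
Lemma \ref{lem_partitions} in the Appendix gives a list $\mathcal P(m_1,s)$ of partitions $(S_w)_{w\in[W_1]}$ of the rows, and a list $\mathcal P(m_2,s)$ of partitions $(T_{w'})_{w'\in[W_2]}$ of the columns. Each list has at most $D$ members, and each block has at most $q$ elements. Let $\gamma_1,\dots,\gamma_g$ be the permutations of $[W_1]$ from Theorem \ref{ramanujan}, and let $P$ be their matrix. Fix a map $\varphi:[W_1]\to[W_2]$ all of whose fibers have size $W_1/W_2=m_1/m_2$.

The pattern $B$ is the union of the rectangles
\[
S_w\times T_{\varphi(\gamma_z(w))},\qquad w\in[W_1],\ z\in[g],
\]
over all scales and all pairs of partitions from the two lists. Since $gq=K4^J$ at every scale, $B$ has at most $H(J)4^J$ ones in each row and at most $H(J)4^Jm_1/m_2$ ones in each column. It is computed in polynomial time.

\medskip\noindent\emph{Step 2: one scale.} Let $s\in[J]$. Let $L\in\bR^{m_1\times r}$ and $R\in\bR^{m_2\times r}$ have orthonormal columns, and rows of squared norm at most $4^s/m_1$ and $4^s/m_2$ respectively. We claim that, for every $A$,
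\begin{equation}\label{one_scale}
\langle A,LR^T\rangle\le\sqrt r\,\xi+8\cdot2^{s-J}\|A\|_*,
\qquad\text{where}\quad
\xi=12\cdot2^{-J}\sqrt{m_2}\,\|\cX(A)\|_2+\frac4J\|A\|_2 .
\end{equation}
To prove this we approximate $LR^T$ by a matrix supported on the pattern. Lemma \ref{lem_partitions} provides partitions $(S_w)$ and $(T_{w'})$ from the two lists, together with matrices $\widetilde L$ and $\widetilde R$. They satisfy
\begin{equation}\label{frob_error}
\|LR^T-\widetilde L\widetilde R^T\|_2\le\|L-\widetilde L\|_2+\|\widetilde L\|\,\|R-\widetilde R\|_2\le4\sqrt r/J .
\end{equation}
Let $\mathbf L\in\bR^{m_1\times W_1r}$ be the matrix whose $i$th row is $\sqrt{W_1}\,e_w^T\otimes\widetilde L_{i\cdot}$ for $i\in S_w$, where $e_w$ is the $w$th basis vector of $\bR^{W_1}$. The matrix $\mathbf L^T\mathbf L$ is block diagonal with blocks $W_1\widetilde L_{S_w}^T\widetilde L_{S_w}$, so $\|\mathbf L\|\le2$ by Lemma \ref{lem_partitions}. Define $\mathbf R\in\bR^{m_2\times W_2r}$ in the same way, so that $\|\mathbf R\|\le2$.

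The $W_1\times W_2$ matrix $\Phi_{ww'}=\sqrt{W_2/W_1}\,\mathbf 1\{\varphi(w)=w'\}$ has orthonormal columns. Set
\[
\Gamma=P\Phi,\qquad\Gamma_0=W_1^{-1}\mathbf 1\mathbf 1^T\Phi .
\]
All entries of $\Gamma_0$ equal $(W_1W_2)^{-1/2}$, and $\|\Gamma-\Gamma_0\|\le2/\sqrt g$. As $1\le W_2/g\le4^{-J}m_2$, we get
\[
\|\Gamma\|_2\le\|\Gamma_0\|_2+\sqrt{W_2}\,\|\Gamma-\Gamma_0\|\le1+2\sqrt{W_2/g}\le3\cdot2^{-J}\sqrt{m_2}.
\]
Now let $Z=\mathbf L(\Gamma\otimes I_r)\mathbf R^T$. For $i\in S_w$ and $j\in T_{w'}$,
\[
Z_{ij}=\sqrt{W_1W_2}\;\Gamma_{ww'}\,(\widetilde L\widetilde R^T)_{ij}.
\]
We have $\Gamma_{ww'}=0$ unless $w'=\varphi(\gamma_z(w))$ for some $z$, so $Z=\cX(Z)$. The same formula with $\Gamma_0$ in place of $\Gamma$ shows that $\mathbf L(\Gamma_0\otimes I_r)\mathbf R^T=\widetilde L\widetilde R^T$. Hence
\begin{equation}\label{certificate}
\|Z\|_2\le4\sqrt r\,\|\Gamma\|_2\le12\cdot2^{-J}\sqrt{rm_2},\qquad
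\|\widetilde L\widetilde R^T-Z\|\le4\|\Gamma-\Gamma_0\|\le8\cdot2^{s-J}.
\end{equation}
The claim follows from \eqref{frob_error}, \eqref{certificate} and the identity
\[
\langle A,LR^T\rangle=\langle\cX(A),Z\rangle+\langle A,\widetilde L\widetilde R^T-Z\rangle+\langle A,LR^T-\widetilde L\widetilde R^T\rangle .
\]

\medskip\noindent\emph{Step 3: summing over the scales.} Let $A\ne0$ and put $\tau_s=2^{-s}\rho(A)\sqrt{m_1m_2}$ for $0\le s\le J$. All singular values of $A$ are at most $\tau_0$. For $s\in[J]$ let $k_s$ be the number of singular values larger than $\tau_s$. If $k_s\ge1$, let $L$ and $R$ contain the corresponding left and right singular vectors. Then
\[
\tau_s^2\sum_lL_{il}^2\le(AA^T)_{ii}\le m_2\,\rho(A)^2 ,
\]
so the rows of $L$ have squared norm at most $4^s/m_1$. Likewise, the rows of $R$ have squared norm at most $4^s/m_2$. We multiply \eqref{one_scale} by $\tau_s$ and use $\langle A,LR^T\rangle\ge\tau_sk_s$ and $2^{s-J}\tau_s=\tau_J$. This gives $\tau_s^2k_s\le\tau_s\sqrt{k_s}\,\xi+8\tau_J\|A\|_*$, and therefore
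\[
\tau_s^2k_s\le\xi^2+16\,\tau_J\|A\|_* .
\]
The last inequality is also true when $k_s=0$.

The singular values in $(\tau_s,\tau_{s-1}]$ contribute at most $4\tau_s^2k_s$ to $\|A\|_2^2$. Those not exceeding $\tau_J$ contribute at most $\tau_J\|A\|_*$. Thus
\[
\|A\|_2^2\le4J\xi^2+65J\tau_J\|A\|_*
\le1152\,J4^{-J}m_2\|\cX(A)\|_2^2+\frac{128}J\|A\|_2^2+65J\tau_J\|A\|_* .
\]
Since $J\ge256$, the middle term can be absorbed in the left-hand side, and
\begin{equation}\label{rsc_J}
\frac{\|A\|_2^2}{m_1m_2}\le CJ\left(\frac{\|\cX(A)\|_2^2}{4^Jm_1}+\frac{\rho(A)\|A\|_*}{2^J\sqrt{m_1m_2}}\right).
\end{equation}

\medskip\noindent\emph{Step 4: general $m_1\ge m_2$ and $n$.} Let $J$ be the largest integer $J\ge J_0$ with $2H(J)4^J\le n/m_1$. If there is none, then $n/d$ is bounded by a numerical constant and we take $B=0$. In this case \eqref{rsc} holds for large $C_1$, because $\|A\|_2^2\le\sqrt{m_1m_2}\,\rho(A)\|A\|_*$.

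Otherwise $H(J)4^J\le m_2$. Round $m_1$ and $m_2$ up to powers of two, build the pattern of Step 1, and keep its first $m_1$ rows and $m_2$ columns. Rounding at most doubles $m_1/m_2$, so the numbers of ones per row and per column are as required. Padding a matrix with zeros preserves $\|A\|_2$, $\|A\|_*$ and $\|\cX(A)\|_2$, and does not increase $\rho(A)$. Hence \eqref{rsc_J} holds in the original dimensions with a larger constant.

By maximality, $4^{-J}\le8H(J+1)m_1/n$. So \eqref{rsc} holds with $CJH(J+1)$ in place of $\Lambda$. Finally, $J\le\log_2(2n/d)$ and $\log H(J+1)\le C(\log J)^3$, so $CJH(J+1)\le\Lambda$ for large $C_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_conf}]
Given \eqref{rsc}, we can follow the usual argument \cite{NW,Klopp14}. We work on the event \eqref{noise_bound}, on which $\|\cX(E)\|\le\lambda/2$. Let $M_0\in\cA(k,\ba)$ and $\Delta=\widehat M-M_0$. If $\|\Delta\|_2\le2\nu$, the conclusion holds because $n\le m_1m_2$. Assume that $\|\Delta\|_2>2\nu$.

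Let $P_1$ and $P_2$ be the orthogonal projectors on the column space and the row space of $M_0$. Put $\Delta''=(I-P_1)\Delta(I-P_2)$ and $\Delta'=\Delta-\Delta''$. Then $\rank(\Delta')\le2k$ and $\|\Delta'\|_2\le\|\Delta\|_2$, so $\|\Delta'\|_*\le\sqrt{2k}\|\Delta\|_2$. Moreover,
\[
\|\widehat M\|_*\ge\|M_0+\Delta''\|_*-\|\Delta'\|_*=\|M_0\|_*+\|\Delta''\|_*-\|\Delta'\|_* .
\]
Comparing the values of \eqref{program} at $\widehat M$ and at $M_0$ gives
\[
\tfrac12\|\cX(\Delta)\|_2^2\le\langle\cX(E),\Delta\rangle+\lambda\big(\|\Delta'\|_*-\|\Delta''\|_*\big)+\lambda\nu
\le\tfrac32\lambda\|\Delta'\|_*-\tfrac12\lambda\|\Delta''\|_*+\lambda\nu .
\]
It follows that $\|\cX(\Delta)\|_2^2+\lambda\|\Delta''\|_*\le4\lambda\sqrt{2k}\|\Delta\|_2$, and in particular $\|\Delta\|_*\le5\sqrt{2k}\|\Delta\|_2$. We insert these bounds in \eqref{rsc}, and use $\rho(\Delta)\le2\ba$ and $\lambda\sqrt{m_1m_2}/n\le2C^*\nu\sqrt{d/n}$. The result is
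\[
\frac{\|\Delta\|_2}{\sqrt{m_1m_2}}\le\Lambda\,(8C^*\nu+10\ba)\sqrt{\frac{2kd}n}\le\sqrt{\delta_k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_exact}]
We use matrix scaling, as in the rank bounds of \cite{BDWY}. Let $\Delta$ be the difference of the two matrices. Let $p$ be the largest number of non-zero entries of $\Delta$ lying in distinct rows and distinct columns. By K\H{o}nig's theorem, the support of $\Delta$ is covered by a set of $p$ rows and columns. We may assume that $p\ge1$.

Keep a $p\times p$ submatrix containing $p$ such entries, and set the rest of $\Delta$ to zero. The squared entries of this submatrix form a non-negative matrix whose diagonal is positive after a permutation. By the theorem of Sinkhorn and Knopp \cite{SK}, alternately normalizing its rows and its columns gives a sequence that converges to a doubly stochastic matrix. Rescale the submatrix of $\Delta$ by the square roots of the same factors and pass to a convergent subsequence. The limit $A$ has rank at most $2k$ and $\cX(A)=0$. It has $p$ rows and $p$ columns of norm one, and its other rows and columns vanish. So $\|A\|_2^2=p$, $\rho(A)=m^{-1/2}$ and $\|A\|_*\le\sqrt{2kp}$. Now \eqref{rsc} gives $p\le\Lambda\sqrt{2kpmd/n}$, which is the claim.
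\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_lower}]
(i) Assume that $m_1\ge m_2$, and let $w=\min\{\lfloor m_1m_2/(2n)\rfloor,\lfloor m_2/k\rfloor\}\ge1$. The $kw$ columns with the fewest observations contain at most $kwn/m_2\le km_1/2$ observations in total. Split these columns into $k$ groups of size $w$. At least $km_1/2$ of the pairs formed by a row and a group contain no observation. Let $M$ equal $\ba$ on these pairs and $0$ elsewhere. Then $\cX(M)=0$. Columns in the same group coincide, so $\rank(M)\le k$. Finally,
\[
\frac{\|M\|_2^2}{m_1m_2}\ge\frac{\ba^2kw}{2m_2}\ge\frac{\ba^2}4\min\Big(\frac{km_1}{2n},1\Big),
\]
and $m_1\ge d/2$.

(ii) Write $k=2^{\ell+1}$. Index rows and columns by the non-zero vectors $x=(x',x'')$ of $\mathbb F_2^\ell\times\mathbb F_2^\ell$, and let $B_{xy}=1$ if and only if $x\cdot y=1$. This graph is regular of degree $2^{2\ell-1}=k^2/8$. It is Ramanujan because $BB^T=2^{2\ell-2}(I+\mathbf 1\mathbf 1^T)$. The matrix
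\[
M_{xy}=\tfrac{\ba}{2}\big((-1)^{x'\cdot y'}+(-1)^{x''\cdot y''}\big)
\]
has rank at most $k$. It vanishes on the pattern and equals $\pm\ba$ on the remaining entries, which form at least a third of all entries. By \cite{MSS1}, every regular bipartite Ramanujan graph has a Ramanujan $2$-lift. Duplicating the rows and columns of $M$ gives a matrix with the same rank and mean square that vanishes on the lift. Repeating this gives infinitely many sizes.
\end{proof}

\appendix
\section{Technical Lemmas}

Here $K$, $D$ and $J_0$ are as in the proof of Theorem \ref{thm_rsc}, see \eqref{parameters} and \eqref{J0}.

\begin{lemma}\label{lem_partitions}
Let $J\ge J_0$ and $s\in[J]$, and let $N\ge2K4^J$ be a power of two. Put $q=K4^s$ and $W=2N/q$. One can compute, in time polynomial in $N$, a list $\mathcal P(N,s)$ of at most $D$ partitions $(S_w)_{w\in[W]}$ of $[N]$ into possibly empty blocks of size at most $q$, with the following property. Let $V\in\bR^{N\times r}$ have orthonormal columns and rows of squared norm at most $4^s/N$. Then there are a partition in the list and a matrix $\widetilde V\in\bR^{N\times r}$ such that
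\[
\|\widetilde V\|\le1,\qquad\|V-\widetilde V\|_2\le\frac{2\sqrt r}J,\qquad\max_w\|\widetilde V_{S_w}\|^2\le\frac4W .
\]
\end{lemma}

We deduce this from a statement about the covariance of the rows of $V$ inside the cells of a partition.

\begin{lemma}\label{lem_balance}
Let $J,s,N,q$ be as in Lemma \ref{lem_partitions}. One can compute, in time polynomial in $N$, at most $D$ partitions of $[N]$ into $N/q$ possibly empty cells, with the following property. Let $Q_1,\dots,Q_N$ be positive semidefinite $r\times r$ matrices with $\sum_iQ_i=I_r$ and $\|Q_i\|\le4^s/N$. Then one of the partitions satisfies
\begin{equation}\label{balance}
\sum_{\text{cells }F}\Big\|\sum_{i\in F}Q_i-\frac qNI_r\Big\|_*\le\frac{2r}{J^2}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem_partitions}]
In each partition of Lemma \ref{lem_balance}, cut every cell $F$ into $\lceil|F|/q\rceil$ blocks of size at most $q$. This gives at most $2N/q=W$ blocks, and we add empty ones to obtain exactly $W$.

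Let $v_i^T$ be the rows of $V$, and choose a partition satisfying \eqref{balance} for $Q_i=v_iv_i^T$. For a cell $F$ put $G_F=\sum_{i\in F}Q_i$, and let $\Pi_F$ be the spectral projector of $G_F$ on the eigenvalues not exceeding $2q/N$. Define the rows of $\widetilde V$ by $\widetilde v_i=\Pi_Fv_i$ for $i\in F$. Then $\widetilde V_F^T\widetilde V_F=\Pi_FG_F\Pi_F$. This matrix has norm at most $2q/N=4/W$, which proves the third bound because each block lies in a cell. It is also dominated by $G_F$ in the positive semidefinite order, and summing over $F$ proves the first bound. An eigenvalue $\mu>2q/N$ satisfies $\mu\le2(\mu-q/N)$, so
\[
\|V-\widetilde V\|_2^2=\sum_F\tr\big(G_F(I_r-\Pi_F)\big)\le2\sum_F\Big\|G_F-\frac qNI_r\Big\|_*\le\frac{4r}{J^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_balance}]
Applying Theorem \ref{extractor} to all $\log_2N$ bits of the index would give a number of partitions that grows with $N$. We apply it only to the last $O(J)$ bits and use its output to move the other bits along an expander. For classical sources this device is due to Goldreich and Wigderson \cite{GW}, and the second extraction below follows the zig-zag construction of \cite{CRVW}.

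\medskip\noindent\emph{The partitions.} Put
\[
h=4^s,\qquad\ell=\min(6J,\log_2N),\qquad N_0=2^{-\ell}N,\qquad2^b=2^\ell/q .
\]
The assumption on $N$ and \eqref{J0} give $\ell\ge2J$ and $b\in[\ell]$. Note that $N_02^b=N/q$. Identify $[N]$ with $[N_0]\times\{0,1\}^\ell$. Let $f_y$ be the maps of Theorem \ref{extractor}. Let $\gamma_z$, $z\in\{0,1\}^b$, be the $2^b$ permutations of $[N_0]$ given by Theorem \ref{ramanujan}. For each pair $(y,y')$ define
\[
F_{u,z}=\big\{(\gamma_{f_y(x)}(u),x):\ f_{y'}(x)=z\big\},\qquad u\in[N_0],\ z\in\{0,1\}^b .
\]
The map $(u,x)\mapsto(\gamma_{f_y(x)}(u),x)$ is a bijection, so these $N/q$ cells form a partition. There are at most $D$ pairs $(y,y')$. Since $D\le C4^J\le CN$, all the partitions are computed in polynomial time. We show that \eqref{balance} holds on average over $(y,y')$.

\medskip\noindent\emph{First extraction.} Write $Q_{u,x}$ for the given matrices, and put $Q_{u\bullet}=\sum_xQ_{u,x}$. For each $u$,
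\[
\bE_y\sum_z\Big\|\sum_{x:f_y(x)=z}Q_{u,x}-2^{-b}Q_{u\bullet}\Big\|_*\le\ell^{-2}\tr(Q_{u\bullet})+2^{b+1}\ell^{C_0}\frac{hr}N .
\]
Indeed, if $\tr(Q_{u\bullet})\ge2^b\ell^{C_0}hr/N$, then Theorem \ref{extractor} applies. Otherwise we bound the left-hand side by $2\tr(Q_{u\bullet})$, using the triangle inequality. We sum over $u$ and use $h/q=1/K$ and $K\ge2\ell^{C_0+2}$ to get
\begin{equation}\label{first}
\bE_y\sum_{u,z}\Big\|\sum_{x:f_y(x)=z}Q_{u,x}-2^{-b}Q_{u\bullet}\Big\|_*\le\frac r{\ell^2}+\frac{2\ell^{C_0}r}K\le\frac r{2J^2}.
\end{equation}
Now set
\[
Q^y_{u,x}=Q_{\gamma_{f_y(x)}(u),\,x},\qquad Q^y_{u\bullet}=\sum_xQ^y_{u,x},\qquad\overline Q_u=2^{-b}\sum_zQ_{\gamma_z(u)\bullet}.
\]
Then
\[
Q^y_{u\bullet}-\overline Q_u=\sum_z\Big(\sum_{x:f_y(x)=z}Q_{\gamma_z(u),x}-2^{-b}Q_{\gamma_z(u)\bullet}\Big).
\]
Each $\gamma_z$ is a permutation, so the triangle inequality and \eqref{first} yield
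\begin{equation}\label{moved}
\bE_y\sum_u\|Q^y_{u\bullet}-\overline Q_u\|_*\le\frac r{2J^2}.
\end{equation}

\medskip\noindent\emph{Expansion.} We claim that
\begin{equation}\label{mixed}
\sum_u\|\overline Q_u-N_0^{-1}I_r\|_*\le\frac r{J^2}.
\end{equation}
If $N_0=1$, the left-hand side is zero. Otherwise $\ell=6J$. We have $\|Q_{u\bullet}\|\le h/N_0$ and $\sum_uQ_{u\bullet}=I_r$. Theorem \ref{ramanujan}, applied to each matrix entry, gives
\[
\sum_u\|\overline Q_u-N_0^{-1}I_r\|_2^2\le\frac4{2^b}\sum_u\|Q_{u\bullet}\|_2^2\le\frac{4hr}{2^bN_0}.
\]
By the Cauchy--Schwarz inequality over the $N_0r$ eigenvalues, the left-hand side of \eqref{mixed} is at most $2r\sqrt{h2^{-b}}$. Since $h2^{-b}=Kh^22^{-6J}\le K4^{-J}$, the claim follows from \eqref{J0}.

\medskip\noindent\emph{Second extraction.} For fixed $y$, the family $(Q^y_{u,x})$ is a rearrangement of $(Q_{u,x})$, so it satisfies the same hypotheses. Applying \eqref{first} to it gives
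\begin{equation}\label{second}
\bE_{y'}\sum_{u,z}\Big\|\sum_{i\in F_{u,z}}Q_i-2^{-b}Q^y_{u\bullet}\Big\|_*\le\frac r{2J^2}.
\end{equation}
Finally, $q/N=2^{-b}N_0^{-1}$, so
\[
\sum_{i\in F_{u,z}}Q_i-\frac qNI_r=\Big(\sum_{i\in F_{u,z}}Q_i-2^{-b}Q^y_{u\bullet}\Big)+2^{-b}\big(Q^y_{u\bullet}-\overline Q_u\big)+2^{-b}\big(\overline Q_u-N_0^{-1}I_r\big).
\]
Take nuclear norms and sum over $u$ and $z$. By \eqref{second}, \eqref{moved} and \eqref{mixed}, the average over $(y,y')$ of the left-hand side of \eqref{balance} is at most $2r/J^2$. Hence \eqref{balance} holds for at least one pair.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BvH} A.~S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016.

\bibitem{BDWY} B. Barak, Z. Dvir, A. Wigderson and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. In \emph{Proc. STOC}, 2011.

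\bibitem{BFS} M. Berta, O. Fawzi and V.~B. Scholz. Quantum-proof randomness extractors via operator space theory. \emph{IEEE Trans. Inform. Theory} 63, 2017.

\bibitem{BJ} S. Bhojanapalli and P. Jain. Universal matrix completion. In \emph{Proc. ICML}, 2014.

\bibitem{BDH} G. Brito, I. Dumitriu and K.~D. Harris. Spectral gap in random bipartite biregular graphs and applications. \emph{Combin. Probab. Comput.} 31, 2022.

\bibitem{CT} E.~J. Cand\`es and T. Tao. The power of convex relaxation: near-optimal matrix completion. \emph{IEEE Trans. Inform. Theory} 56, 2010.

\bibitem{CRVW} M. Capalbo, O. Reingold, S. Vadhan and A. Wigderson. Randomness conductors and constant-degree lossless expanders. In \emph{Proc. STOC}, 2002.

\bibitem{CKL} A. Carpentier, O. Klopp and M. L\"offler. Constructing confidence sets for the matrix completion problem. arXiv preprint, April 2017.

\bibitem{CKLN} A. Carpentier, O. Klopp, M. L\"offler and R. Nickl. Adaptive confidence sets for matrix completion. \emph{Bernoulli} 24, 2018.

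\bibitem{Chatterjee} S. Chatterjee. A deterministic theory of low rank matrix completion. \emph{IEEE Trans. Inform. Theory} 66, 2020.

\bibitem{Cohen} M.~B. Cohen. Ramanujan graphs in polynomial time. In \emph{Proc. FOCS}, 2016.

\bibitem{DPVR} A. De, C. Portmann, T. Vidick and R. Renner. Trevisan's extractor in the presence of quantum side information. \emph{SIAM J. Comput.} 41, 2012.

\bibitem{FNPPW} S. Foucart, D. Needell, R. Pathak, Y. Plan and M. Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. \emph{IEEE Trans. Inform. Theory} 67, 2021. arXiv:1910.13986.

\bibitem{GW} O. Goldreich and A. Wigderson. Tiny families of functions with random properties: a quality-size trade-off for hashing. \emph{Random Structures Algorithms} 11, 1997.

\bibitem{GLR} V. Guruswami, J.~R. Lee and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. \emph{Combinatorica} 30, 2010.

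\bibitem{HSS} E. Heiman, G. Schechtman and A. Shraibman. Deterministic algorithms for matrix completion. \emph{Random Structures Algorithms} 45, 2014.

\bibitem{Klopp14} O. Klopp. Noisy low-rank matrix completion with general sampling distribution. \emph{Bernoulli} 20, 2014.

\bibitem{Klopp15} O. Klopp. Matrix completion by singular value thresholding: sharp bounds. \emph{Electron. J. Stat.} 9, 2015.

\bibitem{KLT} V. Koltchinskii, K. Lounici and A.~B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.} 39, 2011.

\bibitem{MSS1} A.~W. Marcus, D.~A. Spielman and N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.} 182, 2015.

\bibitem{MSS4} A.~W. Marcus, D.~A. Spielman and N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. \emph{SIAM J. Comput.} 47, 2018.

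\bibitem{NW} S. Negahban and M.~J. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. \emph{J. Mach. Learn. Res.} 13, 2012.

\bibitem{PBN} D.~L. Pimentel-Alarc\'on, N. Boston and R.~D. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. \emph{IEEE J. Sel. Top. Signal Process.} 10, 2016.

\bibitem{SK} R. Sinkhorn and P. Knopp. Concerning nonnegative matrices and doubly stochastic matrices. \emph{Pacific J. Math.} 21, 1967.

\bibitem{Trevisan} L. Trevisan. Extractors and pseudorandom generators. \emph{J. ACM} 48, 2001.

\bibitem{WZ} A. Wigderson and D. Zuckerman. Expanders that beat the eigenvalue bound: explicit construction and applications. \emph{Combinatorica} 19, 1999.

\end{thebibliography}
\end{document}
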